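# Sufficiency of the partial likelihood for Cox's model with arbitrary dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized methods for Cox's model begin by replacing the data with the partial likelihood. The efficiency theory behind this step is local and concerns a fixed number of covariates. We give a justification that does not restrict dimensionality, sparsity or correlation.

For time-independent covariates, in dominated models with continuous observation times that are closed under changes of time scale, rank procedures are exactly minimax at every sample size. If censoring occurs only at failure times, the minimax risk is that of a parametric experiment whose likelihood is the partial likelihood.

For independent censoring and external time-dependent covariates, we construct priors on the baseline hazard under which the partial likelihood is the likelihood up to a total variation error of order $\sqrt{R/n}$. The priors depend on the regression coefficient, and $R\ge1$ bounds the root mean square of the linear predictor over a bounded parameter set. The requirement $R=o(n)$ cannot be weakened. For bounded linear predictors of bounded variation and sufficient follow-up, perturbations barely larger than $n^{-1/2}$ suffice.

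As an application, we consider uncensored data with $p$ independent Gaussian covariates and $s=o(n)$ nonzero coefficients of comparable size $b\to\infty$. Variable selection then has a sharp threshold at $\log\binom ps=n\log\min(b\sqrt s,n)$.

## 1. Introduction

How many covariates can a survival study support? Bradic, Fan and Jiang (2011) posed this question for Cox's model with nonpolynomial (NP) dimensionality. They gave conditions under which a local maximizer of the folded-concave penalized partial likelihood equals the oracle estimator. Later work produced oracle inequalities [Huang et al. (2013)], tests and confidence intervals [Fang, Ning and Liu (2017), Yu, Bradic and Samworth (2021)] and computational guarantees [Fan, Gong and Sun (2021)].

All of these methods discard the factor of the likelihood that describes when the failures occur. Their limitations could therefore belong either to Cox's model or to the partial likelihood. To tell which, one must know whether the discarded factor can be exploited.

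Cox (1972, 1975) argued that it cannot, because the baseline hazard is arbitrary. For fixed dimension, the argument was confirmed to first order by Efron (1977), Oakes (1977) and Begun et al. (1983); Baer (2026) allows ties. Kalbfleisch and Prentice (1973) identified the partial likelihood with the marginal likelihood of the ranks under special censoring schemes. This shows that it is the likelihood for invariant procedures, but does not compare them with other procedures. Bayesian justifications use particular prior processes, either through diffuse approximations [Kalbfleisch (1978), Sinha, Ibrahim and Chen (2003)] or through fixed-dimensional asymptotics [Kim (2006)].

These results do not settle the high-dimensional question. Even for a single coefficient, classical efficiency theory has to be reworked when the model changes with $n$ [Janková and van de Geer (2018)]. Variable selection is further removed from that theory. It compares exponentially many distant models, and near its limits there may be no consistent estimator around which to expand.

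In this paper we compare the statistical experiments themselves, so that the conclusions apply to selection, estimation and testing at once. There are four results.

1. In models closed under changes of time scale, the ranks are exactly minimax sufficient (Theorem 2.1). If censoring occurs only at failure times, so is the partial likelihood (Theorem 2.2).
2. Under independent censoring, the partial likelihood is asymptotically the likelihood of a suitable mixture over baseline hazards, provided that the linear predictor is $o(n)$ in root mean square (Theorem 3.1). This order is sharp (Theorem 3.2).
3. For bounded linear predictors of bounded variation, only local mixing is needed. Without any mixing, the partial likelihood still selects consistently on average over a prior whenever any method does (Theorem 4.1).
4. For Gaussian designs, an unknown baseline hazard imposes a sharp ceiling on dimensionality that no signal strength can lift (Theorem 5.1).

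### 1.1. Model setup

The subjects $i=1,\dots,n$ are independent. Subject $i$ has a censoring time $C_i$ and a covariate path $X_i(\cdot)$ in $\mathbb R^p$, left continuous with right limits. The law of $(X_i,C_i)$ does not involve $\beta$. It may depend on $i$ and may be degenerate, so fixed designs are included. We call the collection of these pairs the *design*.

Given the design, the survival time $T_i$ has hazard
$$\lambda_0(t)w_i(t),\qquad w_i(t)=\exp\{\beta^TX_i(t)\},\qquad \beta\in\mathcal B\subset\mathbb R^p .$$
Put $\Lambda_0(t)=\int_0^t\lambda_0$. Follow-up ends at $\tau$. We observe the covariates, $Z_i=\min(T_i,C_i,\tau)$ and $\delta_i=1\{T_i=Z_i\}$. Write $P_{\beta,\lambda_0}$ for their joint law and $Y_i(t)=1\{Z_i\ge t\}$. The partial likelihood is
$$L(\beta)=\prod_{i:\,\delta_i=1}\frac{w_i(Z_i)}{\sum_jY_j(Z_i)w_j(Z_i)} .$$

The *failure curve* is
$$F_{\beta,\lambda_0}(t)=n^{-1}\sum_iP_{\beta,\lambda_0}(Z_i\le t,\ \delta_i=1).$$
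It can be estimated at rate $n^{-1/2}$ whatever the dimension. We therefore localize the nuisance parameter through this curve, which allows different values of $\beta$ to have very different baseline hazards.

Throughout, $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and decision rules may be randomized.

### 1.2. Partial likelihood experiments

A family $\{Q_\beta\}$ of laws for the data is a *partial likelihood experiment* if $dQ_\beta=L(\beta)\,dm$ for a measure $m$ that does not depend on $\beta$.

Here is the basic example. Draw a finite set of times from a law $\nu$, called a *clock*, independently of the design. At each of these times let one member of the risk set fail, if there is one, choosing $i$ with probability proportional to $w_i(t)$. The resulting laws $Q_{\beta,\nu}$ form a partial likelihood experiment, provided that $\nu$ does not depend on $\beta$.

For a prior $\pi$ on $\mathcal B$, the *partial posterior* is proportional to $L(\beta)\pi(d\beta)$. A *partial Bayes rule* minimizes the expected loss under the partial posterior. For discrete $\pi$ and zero-one loss, it maximizes the penalized criterion $\log L(\beta)+\log\pi(\beta)$.

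**Lemma 1.1.** *Let $\{Q_\beta\}$ be a partial likelihood experiment with $\sup_\beta\|P_\beta-Q_\beta\|\le\gamma$. Let the loss take values in $[0,1]$. Then the following hold in the experiment $\{P_\beta\}$.*

(i) *For every prior, the Bayes risk of a partial Bayes rule is within $2\gamma$ of the smallest possible.*

(ii) *For every prior, the expected distance between the posterior and the partial posterior is at most $2\gamma$.*

(iii) *If $\mathcal B$ and the action space are finite, some partial Bayes rule has maximal risk within $2\gamma$ of the minimax risk.*

*Proof.* The two risks of any rule differ by at most $\gamma$. Under $\{Q_\beta\}$ the partial posterior is the posterior. This gives (i), and the minimax theorem for $\{Q_\beta\}$ gives (iii). For (ii), the two joint laws of parameter and data are within $\gamma$, and so are the two marginal laws of the data. The triangle inequality finishes the proof. ∎

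Section 2 contains the exact results. Section 3 treats independent censoring, and Section 4 specializes to bounded relative risks. Section 5 gives the application to variable selection.

## 2. Exact sufficiency

We first construct a random change of time scale that erases everything about a sample except its order. The tool is Ramsey's theorem. Its use for reducing general procedures to comparison-based ones is known in computer science [Moran, Snir and Manber (1985)], and it underlies the extreme amenability theorem of Pestov (1998). The next lemma is essentially known; see Gravin, Sun and Tang (2023) for quantitative constructions. We include a short proof.

**Lemma 2.1.** *For all $N$ and $\varepsilon>0$ there are random positive integers $a_1<\dots<a_N$, taking finitely many values, with the following property. For every $I\subset\{1,\dots,N\}$, the law of $a_I=(a_j)_{j\in I}$ is within $\varepsilon$ of the law of $(a_1,\dots,a_{|I|})$.*

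*Proof.* To a deterministic increasing sequence $a$, attach for each $I$ the point mass at $a_I$ minus the point mass at $(a_1,\dots,a_{|I|})$. Together these form a vector $v(a)$ in an $\ell^1$ space. We must show that zero lies in the closed convex hull of the vectors $v(a)$.

If it does not, the Hahn–Banach theorem gives bounded functions $h_I$ such that
$$\sum_I\{h_I(a_I)-h_I(a_1,\dots,a_{|I|})\}\ge1\qquad\text{for every }a .$$
By Ramsey's theorem, there is an infinite set of integers on whose increasing tuples each $h_I$ varies by at most $2^{-N-1}$. For $a$ taken from this set the sum is at most $1/2$, a contradiction. ∎

Let $\mathcal S_d=\{0<z_1<\dots<z_d\}$. A *time change* is an increasing $C^\infty$ diffeomorphism of $[0,\infty)$. It acts on $\mathcal S_d$ coordinatewise.

**Lemma 2.2.** *There are random time changes $\varphi_k$, each taking finitely many values, and laws $\mu_{k,d}$ on $\mathcal S_d$, such that for every $d$ and every $f\in L^1(\mathcal S_d)$,*
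$$\Big\|\,\mathbb E\,(\varphi_k)_\#(f\,dz)-\Big(\int f\Big)\mu_{k,d}\Big\|\to0\qquad(k\to\infty).$$
*Here $\#$ denotes the image measure. The convergence is uniform on compact subsets of $L^1$. For $d\le d'\le k$, the law $\mu_{k,d}$ is the marginal of the first $d$ coordinates of $\mu_{k,d'}$.*

*Proof.* For $k\ge2$, divide $[0,k]$ into $N=k2^k$ equal cells, and take $a$ from Lemma 2.1 with $\varepsilon=1/k$. Let $\varphi_k$ map the central fraction $1-1/k$ of the $j$th cell affinely onto $[2a_j,2a_j+1]$. Extend it to a time change. For $d\le N$, let $\mu_{k,d}$ be the law of $(2a_j+V_j)_{j\le d}$, where the $V_j$ are independent uniform variables on $[0,1]$, independent of $a$.

Suppose $f$ is the uniform density on a product of cells $j_1<\dots<j_d$. Outside an event of probability at most $d/k$, the image point is $(2a_{j_i}+V_i)_{i\le d}$. Its law is therefore within $(d+1)/k$ of $\mu_{k,d}$.

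For a linear combination $f$ of such densities, the error is at most $(d+1)\|f\|_1/k$. Every $f\in L^1(\mathcal S_d)$ is the $L^1$ limit, as $k\to\infty$, of its averages over these products of cells. The maps involved are linear and uniformly bounded, which gives both the convergence and its uniformity on compact sets. ∎

In the rest of this section the covariates do not depend on time. The *rank data* $U$ consist of the covariates, the indicators $\delta_i$, and the ordering, with ties, of $0,Z_1,\dots,Z_n,\tau$. Let $d(U)$ be the number of distinct values of the $Z_i$ in $(0,\tau)$.

If $\tau<\infty$, we identify $[0,\tau)$ with $[0,\infty)$ by a fixed diffeomorphism, so that time changes act on $[0,\tau]$. The index $\theta$ below comprises $\beta$ and all nuisance parameters.

**Condition 1.** The model $\{P_\theta\}$ has the following properties.

(i) Given $U$, the $d(U)$ distinct times have a Lebesgue density.

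(ii) Applying a time change $\varphi$ to the $Z_i$ turns $P_\theta$ into a member $P_{\varphi\theta}$ of the model with the same $\beta$.

(iii) The laws $P_\theta^U$ of $U$ are dominated by a $\sigma$-finite measure.

This covers an unknown baseline hazard together with an unknown, covariate-dependent censoring density on $(0,\tau)$. An atom of censoring at $\tau$ is allowed. The model may be restricted by any assumption that is unaffected by time changes. Examples are sparsity, a minimal signal strength, a lower bound on the probability of failure, and eigenvalue conditions on the information matrix.

**Theorem 2.1 (Minimax sufficiency of the ranks).** *Assume Condition 1. Let the action space be compact and metric, and let the loss $\ell(\beta,\cdot)$ be nonnegative and lower semicontinuous. For every rule $\psi$ there is a rule $\psi'$ based on $U$ alone such that*
$$\operatorname{Risk}(\theta,\psi')\le\sup_\varphi\operatorname{Risk}(\varphi\theta,\psi)\qquad\text{for every }\theta .$$
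*In particular, restriction to rank procedures does not change the minimax risk.*

*Proof.* Apply Lemma 2.2 to the conditional density of the times given $U$. By dominated convergence, for every $\theta$,
$$\|\mathbb E P_{\varphi_k\theta}-P_\theta^U\otimes\mu_{k,d(U)}\|\to0. \tag{2.1}$$

Let $\psi_k$ be the rank rule that draws artificial times from $\mu_{k,d(U)}$ and then applies $\psi$. For a dominated experiment with a compact metric action space, the set of rules is weakly compact [Le Cam (1955)]. Hence there are a subnet and a rank rule $\psi'$ such that the expectation of every continuous function of the action converges under every $P_\theta^U$.

Fix $\theta$ and a continuous $\ell'\le\ell(\beta,\cdot)$. By (2.1), the expectation of $\ell'$ under $\psi'$ is at most $\sup_\varphi\operatorname{Risk}(\varphi\theta,\psi)$. Now let $\ell'$ increase to $\ell(\beta,\cdot)$. ∎

This is a theorem of Hunt–Stein type, for a group that is not locally compact and so falls outside the classical statement. It covers selection and testing directly. It covers squared error loss after one-point compactification of $\mathbb R^p$.

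We call censoring *failure-driven* if subjects are withdrawn only at time zero or just after a failure, by a given rule that may use the covariates, the identities of earlier failures and independent randomization. No censoring, type II censoring and progressive type II censoring are examples.

**Theorem 2.2 (Exact sufficiency of the partial likelihood).** *Let the covariates be time-independent with a given law, and let censoring be failure-driven. Take $\tau=\infty$, and let $\lambda_0$ range over the smooth positive hazards with $\Lambda_0(\infty)=\infty$. For all $n$, $p$ and $\mathcal B$ the following hold.*

(i) *The laws of $U$ form a partial likelihood experiment. For every decision problem as in Theorem 2.1, its minimax risk equals that of Cox's model.*

(ii) *There are finitely supported priors $\Pi_k$ on $\lambda_0$, not depending on $n$, $p$ or the design, with the following property. For every prior $\pi$ on $\beta$, the expected distance between the partial posterior and the posterior of $\beta$ under $\pi\otimes\Pi_k$ tends to zero as $k\to\infty$.*

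*Proof.* On the scale $\Lambda_0$, the survival times are independent exponential variables with rates $w_i$. By lack of memory, each successive failure is chosen from the current risk set with probabilities proportional to $w_i$. The withdrawal rule contributes a factor free of $\beta$. So the law of $U$ does not involve $\lambda_0$ and has likelihood $L(\beta)$, as observed by Kalbfleisch and Prentice (1973). Condition 1 holds, and (i) follows.

For (ii), let $\Pi_k$ be the law of the hazard with $\Lambda_0=\varphi_k^{-1}$. Apply (2.1) at $\Lambda_0(t)=t$ and integrate over $\pi$. The approximating laws in (2.1) form a partial likelihood experiment, so the argument for Lemma 1.1(ii) applies. ∎

For example, consider two values of $\beta$ under these assumptions. Among all tests of a given level, the partial likelihood ratio test maximizes the minimum power over baseline hazards, at every sample size.

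## 3. Independent censoring

Under ordinary censoring, $L(\beta)$ is no longer the likelihood of the ranks. The number of failures between two censoring times carries information on the total risk $\sum_iY_iw_i$, and a common time change of the observations does not alter this number. Time-dependent covariates raise the same difficulty.

We handle it by concentrating the hazard in a few short windows and randomizing the expected number of failures in each. In this section and the next, $\tau<\infty$ and the law of the design is given.

**Condition 2.** The set $\mathcal B$ is bounded. For some $R\ge1$ and all $\beta\in\mathcal B$ and $t\le\tau$,
$$n^{-1}\sum_i\mathbb E\{\beta^TX_i(t)\}^2\le R^2 .$$

The diameter of $\mathcal B$ does not enter the error bound. For standard Gaussian covariates, the condition allows all $\|\beta\|_2\le R$. Since relative risks can then be exponentially large in $R$, we need a deviation bound that depends on them only through their logarithms.

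**Lemma 3.1.** *Let $(y_i,w_i)$, $i\le n$, be independent pairs with $y_i\in\{0,1\}$, $w_i>0$ and $n^{-1}\sum_i\mathbb E\log^2w_i\le R^2$, where $R\ge1$. Let $\xi_i$ be further independent standard exponential variables. Then $W(u)=\sum_iy_iw_i1\{\xi_i\ge w_iu\}$ satisfies*
$$\int_0^\infty\mathbb E|W(u)-\mathbb EW(u)|\,du\le4\sqrt{nR}.$$

*Proof.* The function $h(v)=\exp(2v-e^v)$ is the density of the logarithm of a Gamma$(2,1)$ variable. Its second moment is less than one. By independence,
$$V(v):=e^{2v}\operatorname{var}W(e^v)\le\sum_i\mathbb E\,h(v+\log w_i).$$
Minkowski's inequality gives
$$\int(1+v^2/R^2)V(v)\,dv\le n\{1+(1+R)^2/R^2\}\le5n .$$
The integral in the lemma is at most $\int V^{1/2}dv$. By the Cauchy–Schwarz inequality, this is at most $(5n\cdot\pi R)^{1/2}<4\sqrt{nR}$. ∎

**Theorem 3.1 (Sufficiency in every dimension).** *Assume Condition 2. Let $F$ be continuous and nondecreasing on $[0,\tau]$, with $F(0)=0<F(\tau)\le1$. Let $0<\varepsilon<1$ and $n\ge40/\varepsilon^2$. There are priors $\Pi_\beta$ on the baseline hazard and a single clock $\nu$ with the following properties.*

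(i) *For $\Pi_\beta$-almost every $\lambda$, we have $|F_{\beta,\lambda}(t)-F(t)|\le\varepsilon$ at every $t$ at which the expected fraction of subjects at risk is at least $\varepsilon$.*

(ii) *We have*
$$\sup_{\beta\in\mathcal B}\Big\|\int P_{\beta,\lambda}\,\Pi_\beta(d\lambda)-Q_{\beta,\nu}\Big\|\le\frac{700}{\varepsilon^3}\sqrt{\frac Rn}.$$

*Proof.* Put
$$M=\lceil4/\varepsilon\rceil,\qquad d_0=\lfloor nF(\tau)/M\rfloor,\qquad d_1=\lfloor\varepsilon n/(4M)\rfloor,\qquad J=(d_0,d_0+d_1].$$
Then $M\le5/\varepsilon$, $d_1\ge\varepsilon^2n/40\ge1$ and $d_0+d_1\le n$. Choose $0=t_0<t_1<\dots<t_M=\tau$ with $F(t_l)=lF(\tau)/M$. Let $m_1,\dots,m_M$ be independent and uniform on $J$. We compare laws with the whole design included in the data, which can only increase distances.

*Step 1: a model with $M$ rounds.* Fix $\beta$. In round $l$, put $w_i=w_i(t_l)$. Let $y_i$ indicate that $C_i\ge t_l$ and that subject $i$ survived the earlier rounds. Draw fresh standard exponential variables $\xi_i$. The subjects with $y_i=1$ and $\xi_i/w_i\le\theta_l$ fail, in increasing order of $\xi_i/w_i$.

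We define $\theta_l$ recursively as a function of $\beta,m_1,\dots,m_l$. Condition on $m_1,\dots,m_{l-1}$, so that the pairs $(y_i,w_i)$ are independent. Set
$$g(u)=\sum_i\mathbb E\,y_i(1-e^{-w_iu}),\qquad\theta_l=g^{-1}(m_l),$$
with $\theta_l=\infty$ if $m_l\ge g(\infty)$. Thus the expected number of failures in the round is $m_l$, unless the round empties the risk set. In the notation of Lemma 3.1, $g'=\mathbb EW$.

*Step 2: the number of failures in a round.* We keep the conditioning on $m_1,\dots,m_{l-1}$. Form a labeled point process $0<x_1<x_2<\cdots$ as follows. Each subject with $y_i=1$ contributes the point $g(\xi_i/w_i)$, labeled $i$. An independent unit Poisson process on $(g(\infty),\infty)$ contributes points with a blank label. Put $x_0=0$.

The counting function $N$ of this process satisfies
$$\mathbb EN(x)=x,\qquad\operatorname{var}N(x)\le x. \tag{3.1}$$
Given the design and the earlier rounds, $N$ has intensity $\rho(x)=W(u)/g'(u)$ at $x=g(u)$, and $\rho(x)=1$ for $x>g(\infty)$. The successive labels are drawn without replacement with probabilities proportional to $w_i$. They are blank once no subject remains.

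The outcome of the round is the list of the first $D=N(m_l)$ labels, with blanks deleted. We compare it with the list of the first $D'$ labels, where $D'$ is independent and uniform on $\{d_0,\dots,d_0+d_1-1\}$.

Let $\mathcal G_k$ be generated by the design, the earlier lists and the first $k$ labels. The expected distance between the two conditional laws of the outcome is at most
$$\Delta=\tfrac12\sum_{k\ge0}\mathbb E\big|P(D=k\mid\mathcal G_k)-P(D'=k)\big|.$$
Since $m_l$ is uniform on $J$ and independent of the point process,
$$d_1P(D=k\mid\mathcal G_k)=\mathbb E\Big(\int_{x_k}^{x_{k+1}}1_J(x)\,dx\;\Big|\;\mathcal G_k\Big),\qquad d_1P(D'=k)=1_J(k+1).$$
The compensator identity gives
$$\mathbb E\Big(\int_{x_k}^{x_{k+1}}1_J(x)\rho(x)\,dx\;\Big|\;\mathcal G_k\Big)=\mathbb E\{1_J(x_{k+1})\mid\mathcal G_k\}.$$
Subtracting and summing over $k$, we obtain
$$2d_1\Delta\le\mathbb E\int_J|1-\rho(x)|\,dx+\mathbb E\sum_{k\ge1}|1_J(x_k)-1_J(k)|. \tag{3.2}$$

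After the substitution $x=g(u)$, Lemma 3.1 bounds the first term by $4\sqrt{nR}$. The sum in the second term counts the integers in the symmetric difference of $J$ and $(N(d_0),N(d_0+d_1)]$. It is at most
$$|N(d_0)-d_0|+|N(d_0+d_1)-d_0-d_1|,$$
whose mean is at most $2\sqrt n$ by (3.1). Hence $\Delta\le3\sqrt{nR}/d_1$.

The comparison kernel does not involve $m_1,\dots,m_{l-1}$. We may therefore couple the two models round by round. The joint law of the design and all $M$ lists is within
$$3M\sqrt{nR}/d_1\le600\,\varepsilon^{-3}\sqrt{R/n} \tag{3.3}$$
of the law obtained from independent copies $D'_1,\dots,D'_M$ of $D'$.

*Step 3: the times within a round.* Fix $\eta>0$. Since $\mathcal B$ is bounded, there is a compact subset of $(0,\infty)$ that contains all $w_i(t_l)$, for all $\beta\in\mathcal B$, with probability as close to one as we wish.

Take $h<\min_l(t_l-t_{l-1})$ and put
$$\chi_l(x)=t_l-h+hx/(1+x).$$
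Let $\varphi_{k,l}$, $l\le M$, be independent copies of $\varphi_k$. Give a failure in round $l$ the time $\chi_l\{\varphi_{k,l}(\xi_i/w_i)\}$.

Conditionally on $y$, $w$ and $\theta_l=\theta$, the values $\xi_i/w_i$ along a given list $(i_1,\dots,i_d)$ have subdensity
$$1\{u_d\le\theta\}\prod_{j\le d}w_{i_j}e^{-w_{i_j}u_j}\prod_{i\text{ not listed},\ y_i=1}e^{-w_i\theta}$$
on $\mathcal S_d$. This is an $L^1$-continuous function of $(w,\theta)\in(0,\infty)^n\times[0,\infty]$.

By the uniformity in Lemma 2.2, we can choose one $k\ge n$ that works for all $\beta$ in the following sense. At a total cost of at most $\eta$, the times in each round may be replaced by the image under $\chi_l$ of an independent draw from $\mu_{k,d}$, where $d$ is the length of that round's list.

Let the clock $\nu$ place $D'_l$ points in $(t_l-h,t_l)$, distributed as the image of $\mu_{k,D'_l}$ under $\chi_l$. The last assertion of Lemma 2.2 covers the case in which only the first few of these points find a subject at risk. So far both models use the weights and censoring indicators at $t_l$ throughout window $l$. Their distance is at most (3.3) plus $\eta$, whatever $h$ is.

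*Step 4: realization in Cox's model.* Choose $\theta^*<\infty$ so large that, with probability at least $1-\eta$, all values $\xi_i/w_i$ in all rounds are below $\theta^*$, for every $\beta$. Replacing $\theta_l$ by $\theta_l\wedge\theta^*$ then costs at most $\eta$.

Let the baseline hazard vanish outside the windows. Within window $l$, set
$$\Lambda(t)-\Lambda(t_l-h)=\min\{\theta_l,\ \theta^*,\ \varphi_{k,l}^{-1}(\chi_l^{-1}(t))\}.$$
This defines an absolutely continuous $\Lambda$. Let $\Pi_\beta$ be the law of its derivative.

Fix $\zeta>0$ and let $h\to0$. By left continuity, with probability tending to one, no $C_i$ lies in any $[t_l-h,t_l)$, and $|\beta^T\{X_i(t)-X_i(t_l)\}|\le\zeta$ on each window, for all $i$ and all $\beta\in\mathcal B$.

On this event, restoring the actual covariates changes each intensity by a factor between $e^{-\zeta}$ and $e^\zeta$. Each subject has expected integrated intensity at most one. So the distance incurred is at most $n(e^\zeta-1)$, whatever the baseline. In the clock model it is at most $n(e^{2\zeta}-1)$. Taking $\eta$, $\zeta$ and $h$ small proves (ii).

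For (i), consider the model of Step 1. Until a round empties the risk set, its failure curve at $t_l$ equals $(m_1+\dots+m_l)/n$. This is within $\varepsilon/4$ of $F(t_l)$. Since $F(t_l)-F(t_{l-1})\le\varepsilon/4$, the two curves are within $\varepsilon/2$ up to the end of the emptying round, if there is one. After that round nobody is at risk. The errors in Step 4 are uniform over the realizations of $m_l$ and $\varphi_{k,l}$, and can be made smaller than $\varepsilon/2$ in total. This proves (i). ∎

The qualification in (i) is needed because a prescribed curve may demand failures after everyone has left the study. When $R=o(n)$, we can let $\varepsilon\to0$ slowly, and Lemma 1.1 applies with $\gamma\to0$.

For any prior on $\beta$ and any loss in $[0,1]$, the partial Bayes rule is then asymptotically optimal when risk is averaged over $\Pi_\beta$. The competing rules may know $F$ and the laws of the covariates and censoring times. In particular, the averaged risk of the partial Bayes rule is, up to $o(1)$, a lower bound for the minimax risk of Cox's model.

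The next theorem shows that $R=o(n)$ is the right condition.

**Theorem 3.2 (Sharpness).** *Fix $c>0$, and put $R=cn$ and $p=(n+1)!$. Let the covariates $X_{ij}$ be time-independent and i.i.d. uniform on $[0,1]$, and let $C_i=\tau$. Let $\beta^{(j)}$ have $j$th entry $-R$ and all other entries zero. Let $P_j$ be any mixture of laws $P_{\beta^{(j)},\lambda}$ with $F_{\beta^{(j)},\lambda}(\tau)\in[1/3,2/3]$. Then every sequence of partial likelihood experiments $\{Q_j\}$ satisfies*
$$\liminf_{n\to\infty}\max_j\|P_j-Q_j\|>0 .$$

*Proof.* Write $w_{ij}=e^{-RX_{ij}}$. If $d$ failures are observed and $i_d$ is the last, put
$$S_j=\log\Big(\sum_{i:\,\delta_i=0}w_{ij}\Big/w_{i_dj}\Big),$$
with $S_j=0$ if $d\in\{0,n\}$. Draw the true index $I$ uniformly, and draw $I^*$ from the partial posterior. Under $\{Q_j\}$, the variables $S_I$ and $S_{I^*}$ have the same law. It suffices to show that under $\{P_j\}$ they have different limit laws.

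*The true column.* Put $v_i=RX_{iI}+\log\xi_i$, with $\xi_i$ standard exponential. Failures occur in the order of the $v_i$, and are observed when $v_i\le z:=\log\Lambda_0(\tau)$. For large $n$ the assumption forces $z/R\in[1/4,3/4]$. It also gives $d/n\in[1/4,3/4]$ with probability tending to one.

Order the pairs $(v_i,\xi_i)$ by $v_i$. Since $w_{iI}=\xi_ie^{-v_i}$, we have $S_I=S(d)$, where
$$S(d)=\log\sum_{k>d}\xi_{(k)}e^{-(v_{(k)}-v_{(d+1)})}-\log\xi_{(d)}-(v_{(d+1)}-v_{(d)}).$$

The pair $(v_i,\xi_i)$ has density $R^{-1}e^{-\xi}1\{0\le v-\log\xi\le R\}$. On $v\in[R/8,7R/8]$, this is within $O(e^{-R/8})$ of $R^{-1}e^{-\xi}$ in $L^1$. Up to a vanishing distance, the points in that interval are therefore i.i.d. uniform given their number, with independent standard exponential marks. Points to the right of the interval contribute $o_P(1)$ to the sum.

For deterministic $d$ with $d/n\in[1/4,3/4]$, the spacings from $v_{(d)}$ onward converge to independent exponential variables with mean $c$. The terms of the sum have geometrically decreasing conditional means, so we may pass to the limit. We obtain
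$$S(d)\Rightarrow A-c\xi'. \tag{3.4}$$
Here $A$ is the limit of the first two terms, and $\xi'$ is an independent standard exponential variable.

For the observed value $d=\#\{i:v_i\le z\}$, the spacing $v_{(d+1)}-v_{(d)}$ straddles $z$. Its limit is the sum of two independent exponential variables with mean $c$. The later spacings and the marks behave as before. Thus
$$S_I\Rightarrow A-c\xi'-c\xi'', \tag{3.5}$$
with $\xi''$ another independent standard exponential variable. Both limits hold along every admissible sequence of $d$ or $z$, and so also for mixtures.

*The posterior draw.* Condition on $I$ and the observed list of $d$ failures. The other columns are i.i.d. For each of them, $L(\beta^{(j)})$ is the probability that an uncensored sample governed by that column begins with this list. Hence $L(\beta^{(j)})\le1$, and its mean is $\bar L=(n-d)!/n!\ge1/n!$.

By exchangeability, weighting the column by $L(\beta^{(j)})/\bar L$ gives $S_j$ the law of $S(d)$ with $d$ deterministic. For any function $H$ with $0\le H\le1$, the average
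$$\frac1{(p-1)\bar L}\sum_{j\ne I}L(\beta^{(j)})H(S_j)$$
therefore has mean $\mathbb EH\{S(d)\}$ and variance at most $n!/(p-1)\to0$. The omitted term $j=I$ is also at most $n!/(p-1)$.

Dividing by the same average with $H=1$ shows that $S_{I^*}$ has the limit (3.4). This differs from (3.5). ∎

## 4. Bounded relative risks

The hazards constructed in Section 3 are highly irregular. Under boundedness assumptions of the kind common in the high-dimensional literature, such irregularity is unnecessary. Below, everything except $K$ may depend on $n$, and $C$ denotes constants depending only on $K$.

**Condition 3.** For all $i$ and $\beta\in\mathcal B$, the function $\beta^TX_i(\cdot)$ has supremum norm and total variation at most $K$ on $[0,\tau]$. The curve $F(t)=\int_0^tf$, with $f\ge0$ and $F(\tau)>0$, satisfies
$$n^{-1}\sum_iP(C_i\ge\tau)\ge F(\tau)+1/K .$$

Each $\beta$ then has a unique baseline hazard with failure curve $F$. To see this, put
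$$s_\lambda(t)=\sum_i\mathbb E\Big[1\{C_i\ge t\}\,w_i(t)\exp\Big(-\int_0^tw_i\lambda\Big)\Big].$$
We need $\lambda=nf/s_\lambda$. With the denominator truncated below at $ne^{-K}/(2K)$, this is a Lipschitz Volterra equation for $\lambda/f$ with respect to $dF$. Picard iteration gives a unique solution. Its failure curve is at most $F$, so the expected number at risk is at least $n/(2K)$, and the truncation is inactive.

The solution satisfies $f/C\le\lambda\le Cf$. The same argument applies if $F(\tau)$ is increased by at most $1/(2K)$. Write $P_\beta^f$ for the resulting law. Write $Q_\beta^f$ for the partial likelihood experiment whose clock is a Poisson process of intensity $nf$.

**Theorem 4.1 (Local sufficiency).** *Assume Condition 3.*

(i) *For every $\eta>0$ there is $A=A(\eta,K)$ such that, for all large $n$, all $\beta\in\mathcal B$ and all events $D$,*
$$P_\beta^f(D)\le A\,Q_\beta^f(D)+\eta,\qquad Q_\beta^f(D)\le A\,P_\beta^f(D)+\eta .$$

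(ii) *Let $\varepsilon_n\to0$ and $M\to\infty$ with $M=o(\varepsilon_n\sqrt n)$. Divide $[0,\tau]$ into $M$ intervals of equal $F$-measure. Let $f_\zeta=fe^{\zeta_l}$ on the $l$th interval, with the $\zeta_l$ i.i.d. uniform on $[-\varepsilon_n,\varepsilon_n]$. Then*
$$\sup_{\beta\in\mathcal B}\|\mathbb E_\zeta P_\beta^{f_\zeta}-\mathbb E_\zeta Q_\beta^{f_\zeta}\|\to0 .$$

*Proof.* All bounds below are uniform in $\beta$. Put $W(t)=\sum_iY_i(t)w_i(t)$ and $\rho=W/s_\lambda$. The total failure intensity is $nf\rho$ under $P=P_\beta^f$. It is $nf$ under $Q=Q_\beta^f$ while the risk set is nonempty. Both laws choose the failing subject in the same way.

Let $\Omega$ be the event that at least $n/(4K)$ subjects are at risk at $\tau$. By Chebyshev's inequality, its probability tends to one under both laws. Until the risk set falls below that size, $1/C\le\rho\le C$.

Consider any two laws of this form, with total intensities $nf\rho_1$ and $nf\rho_2$ obeying these bounds. Let $\bar N$ count the failures. On $\Omega$, the log likelihood ratio is
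$$\int\log(\rho_1/\rho_2)\,d\bar N-n\int(\rho_1-\rho_2)\,dF .$$
Put $H=n\int(\rho_1-\rho_2)^2dF$. Under either law, the stopped log likelihood ratio is a martingale with predictable variation at most $CH$, plus a term bounded by $CH$. By Lenglart's inequality, it is $O_P(1)$ if $H=O_P(1)$, and $o_P(1)$ if $H=o_P(1)$.

(i) Take $\rho_1=\rho$ and $\rho_2=1$. Under $P$, the variable $W(t)$ has mean $s_\lambda(t)$ and variance at most $Cn$. Hence $\mathbb EH\le C$.

To bound $H$ under $Q$, run both processes on the same design, and use primes for $Q$. Under $Q$, a subject at risk fails at rate $w_i\lambda'$, where $\lambda'=nf/W'$. Let a subject who is at risk in both processes fail in both at rate $w_i\min(\lambda,\lambda')$. Let $\Delta(t)$ count the subjects whose two histories have separated by time $t$. Stop when the primed risk set falls below $n/(4K)$.

Before that time,
$$n|\lambda-\lambda'|\le Cf\,|W'-s_\lambda|\le Cf\,(|W-s_\lambda|+\Delta).$$
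Thus $\mathbb E\Delta(t)\le C\int_0^t(\sqrt n+\mathbb E\Delta)\,dF$. Gronwall's inequality gives $\mathbb E\Delta(\tau)\le C\sqrt n$. On $\Omega'$ it follows that
$$H'\le C\{H+\Delta(\tau)^2/n\}=O_P(1).$$
The log likelihood ratio is therefore tight under both laws, which proves (i).

(ii) Let $t_0,\dots,t_M$ be the endpoints of the intervals, and define $\rho$ using $f_\zeta$. Introduce a law $P^*$ whose total intensity on $(t_{l-1},t_l]$ is $nf_\zeta(t)\rho(t_{l-1})$ while the risk set is nonempty.

Let $\omega_l$ be the expected oscillation of $Y_iw_i$ on $[t_{l-1},t_l]$, averaged over $i$. Condition 3 gives $\sum_l\omega_l\le C$. Under $P_\beta^{f_\zeta}$, the difference $\rho(t)-\rho(t_{l-1})$ has mean zero and is a sum of independent terms. For $t$ in the $l$th interval, its variance is at most $C\omega_l/n$.

For this pair of laws we therefore have $\mathbb EH\le C/M$. Their log likelihood ratio tends to zero in probability. Hence $\|P_\beta^{f_\zeta}-P^*\|\to0$, uniformly in $\zeta$.

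On the $l$th interval, $P^*$ uses a Poisson clock with intensity $nf\exp\{\zeta_l+\log\rho(t_{l-1})\}$. The shift $\log\rho(t_{l-1})$ depends only on the design, the past and $\zeta_1,\dots,\zeta_{l-1}$. The shifted variable can be coupled with a fresh uniform variable on $[-\varepsilon_n,\varepsilon_n]$. The conditional probability that this coupling fails is at most $|\log\rho(t_{l-1})|/(2\varepsilon_n)$.

Under $P_\beta^{f_\zeta}$,
$$\mathbb E\sum_l|\rho(t_{l-1})-1|\le CM/\sqrt n=o(\varepsilon_n).$$
So the sum of the conditional failure probabilities tends to zero in probability, also under $P^*$. Successive coupling gives $\|\mathbb E_\zeta P^*-\mathbb E_\zeta Q_\beta^{f_\zeta}\|\to0$. ∎

Part (ii) says that Lemma 1.1 applies even against competitors who know $f$ to a relative accuracy arbitrarily close to $n^{-1/2}$.

Part (i) involves no averaging over hazards, and it has a direct consequence for selection. Take any sequence of priors on $\mathcal B$. Suppose that some selector, which may know $f$ and the law of the design, has average error probability tending to zero under $\{P_\beta^f\}$. By (i), the same is true under $\{Q_\beta^f\}$. In that experiment the best selector returns the support with the largest partial posterior probability. Applying (i) again, this selector also has vanishing average error under $\{P_\beta^f\}$. It uses neither $f$ nor the law of the design.

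## 5. The limit of dimensionality

With a known baseline hazard, an uncensored Cox model is a linear model for $\log\Lambda_0(T)$. A sufficiently strong signal then compensates for any dimension; see Wainwright (2009) for the information-theoretic approach to that problem. Theorem 2.2 shows that an unknown baseline is different, since the ranks carry at most $\log n!$ nats. We now show that this bound is attained.

Fix $\kappa\ge1$. Let $\mathcal B$ consist of the vectors with exactly $s$ nonzero entries, each of absolute value in $[b,\kappa b]$. Let $\lambda_0$ range over the hazards of Theorem 2.2, and put
$$\mathcal P_n=\sup_{\hat S}\ \inf_{\beta\in\mathcal B,\,\lambda_0}P_{\beta,\lambda_0}\{\hat S=\operatorname{supp}(\beta)\}.$$

**Theorem 5.1 (Selection threshold).** *Let the $X_i$ be i.i.d. $N(0,I_p)$, with no censoring. Suppose that $1\le s=o(n)$ and $b\to\infty$. Put $I_n=n\log\min(b\sqrt s,n)$. For every fixed $\varepsilon>0$,*
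$$\mathcal P_n\to1\ \text{ if }\ \log\binom ps\le(1-\varepsilon)I_n,\qquad\mathcal P_n\to0\ \text{ if }\ \log\binom ps\ge(1+\varepsilon)I_n .$$
*If $\lambda_0$ is known, the same statements hold with $I_n=n\log(b\sqrt s)$.*

*Proof. Impossibility.* Draw the support uniformly and set all nonzero entries equal to $b$. Given the covariates, the ranks have $n!$ possible values. A rank selector therefore succeeds with average probability at most $n!/\binom ps$. By Theorem 2.2,
$$\mathcal P_n\le n!\Big/\binom ps. \tag{5.1}$$

Now suppose that $\Lambda_0$ is revealed. The vector with entries $-\log\Lambda_0(T_i)=\beta^TX_i-\log\xi_i$ has conditional density at most one. With probability tending to one it lies in the ball of radius $2b\sqrt{sn}$, whose volume is at most $(Cb\sqrt s)^n$. Summing over supports bounds the average success probability by
$$o(1)+(Cb\sqrt s)^n\Big/\binom ps .$$
Together with (5.1), this proves both negative assertions.

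*Construction.* Put $q=\lceil\log n\rceil$ and order the subjects by failure time. Leave aside the first and last $\lceil n/q\rceil$ subjects. Divide the others into consecutive blocks of size $q$, the last block possibly being shorter. Let $V\subset\mathbb R^n$ be the space of vectors that are constant on each block. It depends only on the ranks, and $\dim V=o(n)$.

Let $\Gamma$ be the set of unit vectors with exactly $s$ nonzero entries, each of absolute value at least $1/(\kappa\sqrt s)$. Let $\mathbf X$ be the design matrix. We select the support of a minimizer of $\operatorname{dist}(\mathbf X\gamma,V)$ over $\gamma\in\Gamma$.

*The true direction.* The vector $\gamma^*=\beta/\|\beta\|_2$ belongs to $\Gamma$. The variables
$$z_i=-\frac{\log\Lambda_0(T_i)}{\|\beta\|_2}=\gamma^{*T}X_i-\frac{\log\xi_i}{\|\beta\|_2}$$
are i.i.d., with a log-concave density and variance tending to one. Their density at the $u$th quantile is a concave function of $u$, and is thus at least $c\min(u,1-u)$ for an absolute $c>0$.

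With probability tending to one, the blocked observations lie between the quantiles $1/(2q)$ and $1-1/(2q)$, and all spacings on the quantile scale are at most $2\log n/n$. On this event, $z$ varies by $O(\log^3n/n)$ within each block. Hence, with probability tending to one,
$$\operatorname{dist}(\mathbf X\gamma^*,V)\le\sqrt n\,\Delta_n,\qquad\Delta_n=C\Big(\frac1{b\sqrt s}+\frac{\log^3n}n\Big). \tag{5.2}$$

*Wrong supports.* Let $S$ be the true support, and condition on $\mathbf X_S$ and the $\xi_i$. Suppose the support of $\gamma\in\Gamma$ meets $S^c$ in a set $A$ of size $k\ge1$. Project onto the orthogonal complement of $V+\operatorname{span}(\mathbf X_S)$, which has dimension $N=n-o(n)$. This gives
$$\operatorname{dist}(\mathbf X\gamma,V)\ge\sigma_{\min}(G_A)\sqrt{k/s}\,/\kappa,$$
where $G_A$ is an $N\times k$ standard Gaussian matrix.

We use the bound
$$P\{\sigma_{\min}(G_A)\le x\}\le\Big(\frac{e\sqrt N\,x}{N-k+1}\Big)^{N-k+1}.$$
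For $k\ge2$ it is due to Chen and Dongarra (2005); see also Halko, Martinsson and Tropp (2011), Proposition A.3. For $k=1$ it follows from the usual lower tail bound for a chi-squared variable.

Consequently, the probability that some $\gamma$ with this $A$ meets the bound (5.2) is at most $\exp\{-(1-o(1))\,n\,g(k)\}$, where
$$g(k)=\log\frac{\sqrt{k/s}}{C'\Delta_n}$$
and $C'$ depends only on $\kappa$. We have $g(1)\to\infty$ and $ng(s)=(1+o(1))I_n$. Also $g(k)/k$ is decreasing once $g(1)>1/2$. Hence, for large $n$,
$$\log\binom pk\le k\log\frac ps+k\log\frac{es}k\le\frac ks\log\binom ps+s\le(1-\varepsilon/2)\,n\,g(k)+s .$$
The union bound over $A$ and $k$ is at most $s\exp\{s-\varepsilon ng(1)/4\}$, which tends to zero.

If $\Lambda_0$ is known, take $V$ to be the span of $(\log\Lambda_0(T_i))_{i\le n}$. The same proof applies with $\Delta_n=C/(b\sqrt s)$. ∎

In this setting, ignorance of the baseline hazard leaves the threshold unchanged to first order when $b\sqrt s\le n^{1+o(1)}$. Beyond that point, a stronger signal no longer raises it.

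The bound (5.1) holds for every $n$, $p$, $s$ and $b$. It continues to hold under any given censoring mechanism, because censored data can be simulated from uncensored data. In the notation of Bradic, Fan and Jiang (2011), take $s\asymp n^\alpha$ and $\log p\asymp n^\delta$, with $0<\alpha<1$ and $\delta>0$. For this design, no signal strength permits uniformly consistent selection if $\alpha+\delta>1$. If $\alpha+\delta\le1$ and there is no censoring, any $b\to\infty$ permits it.

Theorem 2.2 also identifies an exactly optimal selector when all nonzero entries equal a known $b$. The maximizer of the partial likelihood over the $\binom ps$ candidates, with ties broken at random, is a partial Bayes rule for the uniform prior. It has constant risk by symmetry. It is therefore minimax among all selectors, for every $n$, $p$, $s$ and $b$.

## 6. Discussion

We have shown that the reduction to the partial likelihood can be justified without restricting dimensionality. With time-independent covariates and failure-driven censoring, the reduction is exact in the minimax sense. With independent censoring it is asymptotic, and it is governed by the size of the linear predictor, with a sharp boundary at order $n$.

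The results have three limitations. First, Theorems 3.1 and 4.1(ii) concern risks averaged over baseline hazards, under priors that depend on $\beta$. They give minimax lower bounds, and Theorem 4.1(i) transfers consistency without averaging. We have not proved that, under independent censoring, a partial Bayes rule attains the minimax risk over all baseline hazards for every loss.

Second, sufficiency of the partial likelihood does not imply that its maximizer, or the estimator from a particular penalty, is optimal. Third, the selectors considered here may require exponential time. Whether computationally feasible penalized methods approach the same limits is a separate question.
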